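\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{note}{Note}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\Ran}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Sharp Growth Conditions for the Exact Null Controllability of Conformable Semi-Linear Systems with Nonlocal Conditions and a Compact Evolution Operator}
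\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider non-autonomous conformable semi-linear systems in Hilbert spaces with a deviating argument, a nonlocal initial condition and a compact evolution operator. The linear part is assumed to be null controllable for every source term. For nonlocal terms with a weak compactness property, we replace the known smallness condition on the growth rates $L,\gamma$ of the nonlinear terms by $\Theta(L,\gamma)<1$, where $\Theta$ measures controlled trajectories and does not involve the control cost. Whenever $\Theta(L,\gamma)>1$ there is a counterexample. For continuous nonlocal terms that are asymptotically independent of the initial layer, we then characterize the linear parts for which no restriction on growth at infinity is needed. If the operators $A(t)$ and their adjoints satisfy the Sobolevskii--Tanabe conditions, the criterion is $\ker B^*\cap D(A(t)^*)=\{0\}$. The result applies to the heat equation controlled from suitable open sets of arbitrarily small measure.
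\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper asks how fast the nonlinear terms may grow in the system
\begin{equation}
\left.
\begin{array}{l}
(T_\alpha x)(t)+A(t)x(t)=Bu(t)+F(t,x(b(t))),\quad t\in J=[\zeta,t_2],\\
x(\zeta)+g(x)=x_0,
\end{array}
\right\}
\tag{P}\label{eq:P}
\end{equation}
if it is to remain exactly null controllable. Here:
\begin{itemize}
\item $Z$ and $U$ are real Hilbert spaces, $x(t)\in Z$ and $u\in L^2(J;U)$;
\item $T_\alpha$ is the conformable derivative of order $\alpha\in(0,1]$, and $0\le\zeta<t_2<\infty$;
\item the operators $A(t)$ have an evolution operator $\Psi_\alpha(t,s)$, which is bounded by $M$ and compact for $t>s$;
\item $B:U\to Z$ is linear and bounded, and $b$ maps $J$ into $J$.
\end{itemize}

\begin{note}
Source terms are measured in $L^p=L^p(J;Z)$, where $p=1/\xi\in(1,\infty]$ and $0\le\xi<\alpha$. If $\zeta=0$ we assume $\alpha>1/2$. The weight $m(s)=s^{\alpha-1}$ then lies in $L^2(J)\cap L^{p'}(J)$, so the integrals below converge. We put $N=\|m\|_{p'}$.
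\end{note}

Nonlocal conditions were studied by Byszewski~\cite{Bys} and Deng~\cite{Deng}, the model being $g(x)=\sum_i c_ix(t_i')$. Liang, Liu and Xiao~\cite{LLX} showed that $g$ need be neither compact nor Lipschitz if it ignores the values of $x$ near the initial time. Dauer and Mahmudov~\cite{DM} deduced null controllability of semi-linear systems from that of the linear system with a source term, and Fu and Zhang~\cite{FZ} treated non-autonomous nonlocal systems with $\alpha=1$. The work closest to ours is that of Jha and George~\cite[Theorem~3.6]{JG}. They consider \eqref{eq:P} when $g$ and $F$ grow at most linearly, with rates $L$ and $\gamma$ such that
\begin{equation}\label{eq:old}
M^2L+\|B\|\,\|H_\alpha\|\,NM(ML+\gamma)+NM\gamma<1,
\end{equation}
and they impose a second inequality involving $\|H_\alpha\|$. The operator $H_\alpha$ gives the null control of least norm for the linear system.

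We do not use that control, and we keep the trajectory small whatever the cost. The hypothesis on the linear part is that of \cite{JG}, called $(H_4)$ below. There are two main results.

Theorem~\ref{thm:sharp} replaces both inequalities by $\Theta(L,\gamma)<1$, with $\Theta$ defined in \eqref{eq:Theta}. Only the part of $F$ that the control cannot approximately cancel contributes to $\gamma$, and the rest may grow arbitrarily. The nonlocal term satisfies a condition $(H_2)$ which covers compact maps and the continuous maps that ignore an initial interval. In this class the threshold is optimal: for every linear part satisfying $(H_4)$ and every pair with $\Theta(L,\gamma)>1$ there is a counterexample. We do not decide the case $\Theta(L,\gamma)=1$.

Theorem~\ref{thm:free} concerns nonlocal terms that are asymptotically independent of the initial layer, such as multipoint and integral terms. It gives a necessary and sufficient condition on the linear part for \eqref{eq:P} to be null controllable with no restriction on the growth of $F$ and $g$ at infinity. When both $A(t)$ and $A(t)^*$ satisfy the usual parabolic assumptions, the condition is $(H_4)$ together with $\ker B^*\cap D(A(t)^*)=\{0\}$. It does not force $B$ to have dense range.

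Approximate cancellation of a source term is the idea behind almost disturbance decoupling, see Willems~\cite{Wil}. Related range conditions were used for approximate controllability by Naito~\cite{Nai} and by Naito and Seidman~\cite{NS}. In finite dimensions our criterion says that $B$ is onto, which is also the criterion of Rissel and Tucsnak~\cite{RT} for approximate tracking by linear systems. For heat equations controlled from an arbitrary open set, results under logarithmic growth restrictions are given in \cite{FCZ}, and linear terms that are nonlocal in space are discussed in \cite{Oli}. Those results do not assume $(H_4)$ and are not contained in ours.

Section~\ref{sec:prelim} lists the known facts that we use. Section~\ref{sec:main} treats the linear system and then proves the two theorems. Section~\ref{sec:app} applies them to a heat equation with a control set of small measure.

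\section{Preliminaries}\label{sec:prelim}
Let $X=C(J;Z)$, with norm $\|\cdot\|_\infty$, and let $W_r$ be its closed ball of radius $r$ about the origin. For $\sigma\in(\zeta,t_2)$ put $x^\sigma(t)=x(\max\{t,\sigma\})$.

\begin{definition}[Conformable derivative \cite{Kha}]
For $t>0$,
\[
(T_\alpha f)(t)=\lim_{\epsilon\to0}\frac{f(t+\epsilon t^{1-\alpha})-f(t)}{\epsilon}.
\]
This equals $t^{1-\alpha}f'(t)$. The associated measure is $d(s,\alpha)=s^{\alpha-1}ds$.
\end{definition}

The substitution $\tau=t^\alpha/\alpha$ turns $T_\alpha$ into $d/d\tau$ and $d(t,\alpha)$ into $d\tau$. For a scalar Lipschitz function $\chi$ we write $\dot\chi=T_\alpha\chi\in L^\infty(J)$.

\begin{definition}
A set $Y\subset X$ is \emph{tame} if it is bounded and $\{x^\sigma:x\in Y\}$ is relatively compact in $X$ for every $\sigma\in(\zeta,t_2)$.
\end{definition}

Sums and closed convex hulls of tame sets are tame, because the same is true of relatively compact sets.

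\begin{theorem}[Schauder]
A continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact.
\end{theorem}

\begin{theorem}[Singer, see \cite{Hen}]\label{thm:singer}
Every $\ell\in X^*$ is given by integration against a $Z$-valued Borel measure of total variation $\|\ell\|$. In particular, if $\|\ell\|=1$, there is a probability measure $\nu$ on $J$ with $|\ell(x)|\le\int_J\|x(t)\|\,d\nu(t)$ for all $x\in X$.
\end{theorem}

\section{Existence of Exact Null Controllability}\label{sec:main}

\subsection{Evolution operator}
Throughout, $\Psi_\alpha(t,s)$, $\zeta\le s\le t\le t_2$, is a family of bounded operators on $Z$ such that:
\begin{itemize}
\item[$(E_1)$] $\Psi_\alpha$ is strongly continuous and $\|\Psi_\alpha(t,s)\|\le M$, where $M\ge1$;
\item[$(E_2)$] $\Psi_\alpha(t,t)=I$ and $\Psi_\alpha(t,s)\Psi_\alpha(s,r)=\Psi_\alpha(t,r)$;
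\item[$(E_3)$] $\Psi_\alpha(t,s)$ is compact for $t>s$.
\end{itemize}
The ranges of the compact operators $\Psi_\alpha(\zeta+1/n,\zeta)$ have dense union, so $Z$ is separable. These properties hold under the assumptions of \cite{JG}, which are:
\begin{itemize}
\item[(a)] the $A(t)$ are closed, with a common dense domain $D_A$;
\item[(b)] $(\lambda-A(t))^{-1}$ exists for $\operatorname{Re}\lambda\le0$, with norm at most $K_1/(1+|\lambda|)$;
\item[(c)] $\|(A(t)-A(s))A(r)^{-1}\|\le K_2|t^\alpha-s^\alpha|^\delta$ for some $\delta\in(0,1]$;
\item[(d)] the resolvents of $A(t)$ are compact.
\end{itemize}
Indeed, in the variable $\tau$, conditions (a)--(c) are those of the Sobolevskii--Tanabe theorem \cite[Chapter~5, Theorem~6.1]{Pazy}. It gives $(E_1)$ and $(E_2)$. It also shows that for $t>s$ the operator $\Psi_\alpha(t,s)$ maps into $D_A$, is strongly $C^1$ in $t$, and satisfies
\begin{equation}\label{eq:ST}
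T_\alpha\Psi_\alpha(t,s)=-A(t)\Psi_\alpha(t,s),\qquad \|A(t)\Psi_\alpha(t,s)\|\le\frac{C}{t^\alpha-s^\alpha}.
\end{equation}
With (d) this gives $(E_3)$. We use (a)--(c) only where we say so.

The linear system associated with \eqref{eq:P} is
\begin{equation}
T_\alpha x+A(t)x=Bu+h,\qquad x(\zeta)=z.\tag{R}\label{eq:R}
\end{equation}
Its mild solution is $x=\Psi_\alpha(\cdot,\zeta)z+\Lambda h+\Gamma u$, where
\[
(\Lambda h)(t)=\int_\zeta^t\Psi_\alpha(t,s)h(s)\,d(s,\alpha),\qquad \Gamma u=\Lambda(Bu).
\]
We often use the bound $\|\Lambda h\|_\infty\le M\int_J\|h\|\,d(s,\alpha)$.

\begin{lemma}\label{lem:compact}
\begin{itemize}
\item[(i)] $\Lambda:L^p\to X$ and $\Gamma:L^2(J;U)\to X$ are compact.
\item[(ii)] The set $\{\Psi_\alpha(\cdot,\zeta)z:\|z\|\le1\}$ is tame.
\item[(iii)] Let $\mathcal U\subset L^2(J;U)$ be bounded in $L^2([\sigma,t_2];U)$ for every $\sigma>\zeta$. If $\Gamma\mathcal U$ is bounded in $X$, then it is tame.
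\end{itemize}
\end{lemma}

\begin{proof}
For $\sigma<\sigma'\le t$ we have $\Psi_\alpha(t,\sigma)=\Psi_\alpha(t,\sigma')\Psi_\alpha(\sigma',\sigma)$. Hence $z\mapsto\Psi_\alpha(\cdot,\sigma)z$ is compact from $Z$ to $C([\sigma',t_2];Z)$, which gives (ii). Next,
\begin{equation}\label{eq:restart}
(\Lambda h)(t)=\Psi_\alpha(t,\sigma)(\Lambda h)(\sigma)+\Lambda(1_{[\sigma,t_2]}h)(t),\qquad t\ge\sigma.
\end{equation}
Let $h$ range over the unit ball of $L^q$, $q\in\{2,p\}$, and take a partition $(s_j)$ of $J$. On $[s_j,s_{j+1}]$, $j\ge1$, use \eqref{eq:restart} with $\sigma=s_{j-1}$. The first term ranges over a relatively compact set. The second has norm at most $M\|m\|_{L^{q'}(s_{j-1},s_{j+1})}$, and on $[s_0,s_1]$ the function $\Lambda h$ itself obeys such a bound. Since $q'<\infty$, these bounds tend to zero with the mesh. So the image of the ball is totally bounded, which gives (i). Finally, (iii) follows from (i) and \eqref{eq:restart} with $h=Bu$.
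\end{proof}

\begin{lemma}\label{lem:cut}
If $x=\Psi_\alpha(\cdot,\zeta)z+\Lambda h+\Gamma u$ and $\chi:J\to\mathbb R$ is Lipschitz, then
\[
\chi x=\Psi_\alpha(\cdot,\zeta)\chi(\zeta)z+\Lambda(\chi h+\dot\chi x)+\Gamma(\chi u).
\]
\end{lemma}

\begin{proof}
We have $\Lambda(\dot\chi x)(t)=\int_\zeta^t\chi'(s)\Psi_\alpha(t,s)x(s)\,ds$. By $(E_2)$ and Fubini's theorem, this equals
\[
(\chi(t)-\chi(\zeta))\Psi_\alpha(t,\zeta)z+\int_\zeta^t(\chi(t)-\chi(r))\Psi_\alpha(t,r)(h+Bu)(r)\,d(r,\alpha).\qedhere
\]
\end{proof}

For $u\in L^2(J;U)$ and $(z,h)\in Z\times L^p$, set
\[
\cL u=(\Gamma u)(t_2),\qquad \cN(z,h)=\Psi_\alpha(t_2,\zeta)z+(\Lambda h)(t_2).
\]

\begin{definition}
A \emph{null trajectory for $(z,h)$} is a mild solution of \eqref{eq:R}, for some $u\in L^2(J;U)$, that vanishes at $t_2$. As in \cite{DM,JG}, \eqref{eq:R} is \emph{exactly null controllable} if every $(z,h)\in Z\times L^p$ has a null trajectory, that is, if $\Ran\cN\subset\Ran\cL$.
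\end{definition}

In that case let $H_\alpha(z,h)$ be the unique $u\in(\ker\cL)^\perp$ with $\cL u=\cN(z,h)$. The linear map $H_\alpha$ has closed graph, so it is bounded. Put
\[
K(z,h)=\Psi_\alpha(\cdot,\zeta)z+\Lambda h-\Gamma H_\alpha(z,h),\qquad \cW=\Gamma(\ker\cL).
\]
The null trajectories for $(z,h)$ form the affine space $K(z,h)+\cW$. For $L,\gamma\ge0$ define
\begin{equation}\label{eq:Theta}
\mu(z,h)=\inf_{w\in\cW}\|K(z,h)+w\|_\infty,\qquad
\Theta(L,\gamma)=\sup_{\|z\|\le L,\ \|h\|_p\le\gamma}\mu(z,h).
\end{equation}
Since $\mu$ is a bounded seminorm, $\Theta$ is finite, nondecreasing in each variable, positively homogeneous and subadditive. In particular it is continuous.

Whether or not \eqref{eq:R} is null controllable, we also define the space of sources that can be approximately cancelled:
\[
\cM=\{h\in L^p:\ \Lambda h\text{ lies in the closure of }\Ran\Gamma\text{ in }X\}.
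\]
Approximation by step functions shows that $\cM$ contains every $h\in L^p$ with values in $\overline{\Ran B}$.

\begin{lemma}\label{lem:K}
Let \eqref{eq:R} be exactly null controllable.
\begin{itemize}
\item[(i)] If $D\subset Z$ and $D'\subset L^p$ are bounded, then $K(D\times D')$ is tame. It is relatively compact if $D$ is.
\item[(ii)] If $(f_n)$ is bounded in $L^p$ and $\int_J\|f_n\|\,d(s,\alpha)\to0$, then $K(0,f_n)\to0$.
\item[(iii)] $\mu(0,h)=0$ for $h\in\cM$. Hence $\mu(z,h)\le\Theta(\|z\|,\dist_{L^p}(h,\cM))$ for all $(z,h)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:compact}.

In (ii) we have $\Lambda f_n\to0$. The controls $v_n=H_\alpha(0,f_n)$ are bounded in $(\ker\cL)^\perp$ and $\cL v_n\to0$, so their only weak limit point is $0$. As $\Gamma$ is compact, $\Gamma v_n\to0$.

For (iii), take Lipschitz functions $0\le\chi_n\le1$ with $\chi_n=1$ on $[\zeta,t_2-1/n]$ and $\chi_n(t_2)=0$. Since $h\in\cM$, there are functions $y_n=\Lambda h+\Gamma u_n$ with $(1+\|\dot\chi_n\|_\infty)\|y_n\|_\infty\le1/n$. By Lemma~\ref{lem:cut}, $\chi_ny_n$ is a null trajectory for $(0,h-f_n)$, where $f_n=(1-\chi_n)h-\dot\chi_ny_n$. Thus $\chi_ny_n+K(0,f_n)$ is a null trajectory for $(0,h)$, and it tends to $0$ by (ii). The last assertion follows because $\mu$ is a seminorm and $\Theta$ is continuous.
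\end{proof}

In the parabolic case $\cM$ can be computed.

\begin{proposition}\label{prop:M}
Suppose that both $\{A(t)\}$ and $\{A(t)^*\}$ satisfy \textup{(a)--(c)}. Let $D_*$ be the domain of the adjoints and let $V=\ker B^*\cap D_*$. Then $\cM=L^p(J;V^\perp)$. Moreover, for $\phi\in V$, every mild solution of \eqref{eq:R} satisfies
\begin{equation}\label{eq:weak}
\langle x(t),\phi\rangle=\langle z,\phi\rangle+\int_\zeta^t\big(\langle h(s),\phi\rangle-\langle x(s),A(s)^*\phi\rangle\big)\,d(s,\alpha).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1:} By \eqref{eq:ST},
\[
\langle\Psi_\alpha(t,s)y,\phi\rangle=\langle y,\phi\rangle-\int_s^t\langle\Psi_\alpha(r,s)y,A(r)^*\phi\rangle\,d(r,\alpha).
\]
Fubini's theorem and $B^*\phi=0$ give \eqref{eq:weak}. If $h\in\cM$, apply \eqref{eq:weak} to solutions $\Lambda h+\Gamma u_n$ tending to $0$. This gives $\langle h(s),\phi\rangle=0$ almost everywhere. As $V$ is separable, $h\in L^p(J;V^\perp)$.

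\textbf{Step 2:} Put $A_0=A(\zeta)$. We claim that, for all intervals $I\subset J$ and all $v\in Z$,
\begin{equation}\label{eq:smooth}
\|\Lambda(1_Iv)\|_\infty\le C\|A_0^{-1}v\|.
\end{equation}
Fix $t>\zeta$ and a unit vector $\phi_0$. Apply the Sobolevskii--Tanabe theorem to the adjoint family with $\tau$ reversed. It gives a continuous $\phi:[\zeta,t]\to Z$ with $\phi(t)=\phi_0$ and
\[
T_\alpha\phi(s)=A(s)^*\phi(s),\qquad \|A(s)^*\phi(s)\|\le C(t^\alpha-s^\alpha)^{-1}\qquad(\zeta<s<t).
\]
The function $r\mapsto\langle\Psi_\alpha(r,s)y,\phi(r)\rangle$ has zero derivative on $(s,t)$, so $\phi(s)=\Psi_\alpha(t,s)^*\phi_0$. Let $\zeta\le a<c<t$ and $\bar\phi=\int_a^c\phi(s)\,d(s,\alpha)$. Then $\bar\phi\in D_*$ and
\[
A(t)^*\bar\phi=\phi(c)-\phi(a)+\int_a^c(A(t)^*-A(s)^*)\phi(s)\,d(s,\alpha).
\]
By (c) for the adjoints, the integrand has norm at most $C(t^\alpha-s^\alpha)^{\delta-1}$, and $A_0^*(A(t)^*)^{-1}$ is uniformly bounded. Hence $\|A_0^*\bar\phi\|\le C$, independently of $a,c,t,\phi_0$. Therefore
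\[
\Big|\Big\langle\int_a^c\Psi_\alpha(t,s)v\,d(s,\alpha),\phi_0\Big\rangle\Big|=|\langle A_0^{-1}v,A_0^*\bar\phi\rangle|\le C\|A_0^{-1}v\|.
\]
By continuity this also holds for $c=t$, and \eqref{eq:smooth} follows.

\textbf{Step 3:} Let $v\in V^\perp$. If $y\perp\Ran(A_0^{-1}B)$, then $(A_0^*)^{-1}y\in V$, so $y\perp A_0^{-1}v$. Hence there are $u_n\in U$ with $A_0^{-1}(v-Bu_n)\to0$. By \eqref{eq:smooth}, $\Gamma(1_Iu_n)\to\Lambda(1_Iv)$. Thus $\cM$ contains all $V^\perp$-valued step functions. These approximate any $h\in L^p(J;V^\perp)$ in the norm $\int_J\|\cdot\|\,d(s,\alpha)$, so $h\in\cM$.
\end{proof}

\subsection{Existence of mild solutions}
Write $(\cF x)(t)=F(t,x(b(t)))$.

\begin{definition}
A \emph{mild solution} of \eqref{eq:P} is a function $x\in X$ with
\[
x=\Psi_\alpha(\cdot,\zeta)[x_0-g(x)]+\Lambda\cF x+\Gamma u.
\]
The system is \emph{exactly null controllable} if for every $x_0\in Z$ there are a control $u\in L^2(J;U)$ and a corresponding mild solution with $x(t_2)=0$.
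\end{definition}

As in \cite{JG}, uniqueness of the mild solution is not asserted. We use the following hypotheses.
\begin{itemize}
\item[$(H_1)$] $F(t,y)$ is strongly measurable in $t$ and continuous in $y$. For each $r>0$ there is $h_r\in L^p(J)$ with $\sup_{\|y\|\le r}\|F(t,y)\|\le h_r(t)$ almost everywhere.
\item[$(H_2)$] $g:X\to Z$ is continuous and maps tame sets to relatively compact sets.
\item[$(H_2')$] $g:X\to Z$ is continuous and $\lim_{\sigma\downarrow\zeta}\sup_{x\in W_r}\|g(x)-g(x^\sigma)\|=0$ for each $r>0$.
\item[$(H_3)$] $b:J\to J$ is measurable.
\item[$(H_4)$] The system \eqref{eq:R} is exactly null controllable.
\item[$(H_5)$] $\cM=L^p$.
\end{itemize}
None of them restricts growth at infinity. Condition $(H_2')$, which is of the type introduced in \cite{LLX}, implies $(H_2)$: on a tame set, $g$ is the uniform limit of the maps $x\mapsto g(x^\sigma)$, whose ranges are relatively compact. Compact maps also satisfy $(H_2)$.

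Put
\[
\varphi_r=\sup_{x\in W_r}\|g(x)\|,\qquad \psi_r=\sup_{x\in W_r}\dist_{L^p}(\cF x,\cM)\le\|h_r\|_p.
\]
In the setting of Proposition~\ref{prop:M}, $\psi_r$ depends only on the orthogonal projection of $F$ onto $\overline V$.

\begin{theorem}\label{thm:sharp}
Assume $(H_4)$ and let $L,\gamma\ge0$.
\begin{itemize}
\item[(i)] Let $\Theta(L,\gamma)<1$. Suppose that $(H_1)$--$(H_3)$ hold and that, along some sequence $r_n\to\infty$,
\[
\limsup_n\varphi_{r_n}/r_n\le L,\qquad \limsup_n\psi_{r_n}/r_n\le\gamma.
\]
Then \eqref{eq:P} is exactly null controllable.
\item[(ii)] Let $\Theta(L,\gamma)>1$. Then there are $F,g,b$ satisfying $(H_1)$--$(H_3)$, with $\varphi_r\le Lr$ and $\|h_r\|_p\le\gamma(1+r)$, for which \eqref{eq:P} is not exactly null controllable. One can take $g$ and $F(t,\cdot)$ Lipschitz, and $b$ continuous and nondecreasing.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:free}
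The following statements are equivalent.
\begin{itemize}
\item[(i)] $(H_4)$ and $(H_5)$ hold.
\item[(ii)] \eqref{eq:P} is exactly null controllable for all $F,g,b$ satisfying $(H_1)$, $(H_2')$ and $(H_3)$.
\item[(iii)] The same holds for those data for which $\varphi_r+\|h_r\|_p=O(r)$ as $r\to\infty$, $b$ is continuous, and $g(x)\equiv g(x^\sigma)$ for some $\sigma\in(\zeta,t_2)$.
\end{itemize}
If $\{A(t)\}$ and $\{A(t)^*\}$ satisfy \textup{(a)--(c)}, they are also equivalent to each of the following.
\begin{itemize}
\item[(iv)] $(H_4)$ holds and $\ker B^*\cap D_*=\{0\}$.
\item[(v)] \eqref{eq:P} is exactly null controllable whenever $g=0$, $b(t)=t$, and $F$ satisfies $(H_1)$ and is affine in the state.
\end{itemize}
\end{theorem}

The proofs rest on two lemmas. The definition of $\Theta$ gives no bound on the controls, and the initial states do not range over a compact set. So trajectories that nearly attain the infimum in \eqref{eq:Theta} need not have the compactness required by Schauder's theorem. The first lemma restores it by splicing finitely many trajectories on each interval of a sequence that shrinks to $\zeta$.

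\begin{lemma}\label{lem:select}
Assume $(H_4)$. Let $Y\subset X$ be tame and let $\rho:J\to[0,\infty)$ be bounded. Suppose that each $y\in Y$ has some $w_y\in\cW$ with $\|y(t)+w_y(t)\|\le\rho(t)$ on $J$. Then for every $\epsilon>0$ there is a continuous map $\Sigma:\overline Y\to\cW$ with tame range such that
\[
\|y(t)+(\Sigma y)(t)\|\le\rho(t)+\epsilon\qquad(y\in\overline Y,\ t\in J).
\]
\end{lemma}

\begin{proof}
Write $w_y=\Gamma u_y$ with $\cL u_y=0$. The $w_y$ are bounded in $X$. Fix $\eta>0$. Below, $C$ denotes constants independent of $y$ and $\eta$.

\textbf{Step 1: finite nets.} Fix $t_2>s_0>s_1>\cdots$ with $s_j\to\zeta$. Let $\theta_j$ be $0$ on $[\zeta,s_{j+1}]$, $1$ on $[s_j,t_2]$ and affine in between. Put $\chi_0=\theta_0$ and $\chi_j=\theta_j-\theta_{j-1}\ge0$ for $j\ge1$. By tameness and Lemma~\ref{lem:compact}(i), the set $\{(\chi_jy,\Lambda(\dot\chi_jw_y)):y\in Y\}$ is totally bounded in $X\times X$. So there is a finite set $Y_j\subset Y$ such that every $y\in Y$ has some $y_j\in Y_j$ with
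\begin{equation}\label{eq:net}
\|\chi_j(y-y_j)\|_\infty+\|\Lambda(\dot\chi_j(w_y-w_{y_j}))\|_\infty\le2^{-j-1}\eta.
\end{equation}

\textbf{Step 2: splicing.} Given $y\in Y$, choose $k$ with $\|w_y(t)\|\le\eta$ on $[\zeta,s_k]$. This is possible because $w_y(\zeta)=0$. Put
\[
v=\sum_{j\le k}\chi_ju_{y_j},\qquad f=\sum_{j\le k}\dot\chi_jw_{y_j},\qquad e=\Lambda f.
\]
Lemma~\ref{lem:cut} gives $\Gamma v=\sum_{j\le k}\chi_jw_{y_j}-e$, and so $\cL v=-e(t_2)$. We have $\sum_{j\le k}\chi_j=\theta_k$. The function $\dot\theta_k$ is supported in $[s_{k+1},s_k]$, and $\int_J|\dot\theta_k|\,d(s,\alpha)=1$. Hence \eqref{eq:net} gives
\[
\|e\|_\infty\le\eta+\|\Lambda(\dot\theta_kw_y)\|_\infty\le(1+M)\eta.
\]
Fix a Lipschitz function $\vartheta$ with $\vartheta=1$ on $[\zeta,s_0]$ and $\vartheta(t_2)=0$. Then $\vartheta f=f$, so $\vartheta e=e+\Lambda(\dot\vartheta e)$ by Lemma~\ref{lem:cut}. At $t_2$ this reads $\cN(0,\dot\vartheta e)=-e(t_2)$. Thus $v'=H_\alpha(0,\dot\vartheta e)$ satisfies $\cL v'=\cL v$ and $\|v'\|_2\le C\eta$.

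It follows that $\tilde w_y=\Gamma(v-v')$ belongs to $\cW$, and
\[
y+\tilde w_y=(1-\theta_k)y+\sum_{j\le k}\chi_j(y_j+w_{y_j})+\sum_{j\le k}\chi_j(y-y_j)-e-\Gamma v'.
\]
Where $\theta_k(t)\ne1$ we have $\|y(t)\|\le\rho(t)+\eta$. Therefore
\begin{equation}\label{eq:spliced}
\|y(t)+\tilde w_y(t)\|\le\rho(t)+C\eta\qquad(t\in J).
\end{equation}

\textbf{Step 3: tameness.} On $[s_n,t_2]$ the functions $\chi_j$ with $j>n$ vanish. So, as $y$ varies, $v$ has only finitely many possible restrictions to that interval. The $v'$ are bounded in $L^2(J;U)$, and the $\tilde w_y$ are bounded in $X$ by \eqref{eq:spliced}. By Lemma~\ref{lem:compact}(iii), the set $\{\tilde w_y:y\in Y\}$ is tame.

\textbf{Step 4: continuity.} We use the standard construction of approximate selections \cite{Mic}. The open balls of radius $\eta$ centred at the points $y\in Y$ cover the metric space $\overline Y$. Let $(\lambda_y)$ be a locally finite partition of unity subordinate to this cover, and put $\Sigma x=\sum_y\lambda_y(x)\tilde w_y$. This map is continuous. Its values lie in the convex hull of the $\tilde w_y$, which is a tame subset of $\cW$. By \eqref{eq:spliced}, $\|x(t)+(\Sigma x)(t)\|\le\rho(t)+(C+1)\eta$. Take $\eta=\epsilon/(C+1)$.
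\end{proof}

\begin{lemma}\label{lem:tube}
Assume $(H_1)$--$(H_4)$. Let $x_0\in Z$ and $\epsilon>0$, let $\rho:J\to[0,\infty)$ be bounded, and put
\[
\cO=\{x\in X:\|x(t)\|\le\rho(t)+\epsilon\text{ on }J\}.
\]
Suppose that for every $x\in\cO$ there is a null trajectory $y$ for $(x_0-g(x),\cF x)$ with $\|y(t)\|\le\rho(t)$ on $J$. Then, for some control, \eqref{eq:P} has a mild solution in $\cO$ that vanishes at $t_2$.
\end{lemma}

\begin{proof}
Define $\Phi(x)=K(x_0-g(x),\cF x)$. If $x_n\to x$ in $\cO$, then $\cF x_n\to\cF x$ almost everywhere, with a common bound $h_r$. By dominated convergence and Lemma~\ref{lem:K}(ii), $\Phi$ is continuous.

The hypothesis gives $\|x_0-g(x)\|\le\rho(\zeta)$ on $\cO$. So $Y=\Phi(\cO)$ is tame by Lemma~\ref{lem:K}(i), and it satisfies the assumption of Lemma~\ref{lem:select}. With the map $\Sigma$ of that lemma, $Q=(I+\Sigma)\circ\Phi$ is continuous and maps $\cO$ into a tame subset of $\cO$.

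Let $\cO_1$ be the closed convex hull of $Q(\cO)$. It is tame, $\cO_1\subset\cO$, and $Q(\cO_1)\subset\cO_1$. By $(H_2)$ the set $g(\cO_1)$ is relatively compact. By Lemma~\ref{lem:K}(i), the closure of $\Phi(\cO_1)$ is then a compact subset of $\overline Y$, so $Q(\cO_1)$ is relatively compact. Schauder's theorem gives $x=Qx\in K(x_0-g(x),\cF x)+\cW$. This $x$ is the required solution.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
\textbf{Part 1: sufficiency.} Fix $x_0$. Since $\Theta$ is monotone, homogeneous and continuous, we have $\Theta(\|x_0\|+\varphi_r,\psi_r)<r$ for $r=r_n$ with $n$ large. Choose a constant $\rho$ strictly between these two numbers. Lemma~\ref{lem:K}(iii) gives $\mu(x_0-g(x),\cF x)<\rho$ for all $x\in W_r$. So Lemma~\ref{lem:tube} applies with $\epsilon=r-\rho$.

\textbf{Part 2: optimality.} Choose $\|z\|\le L$ and $\|h\|_p\le\gamma$ with $\mu(z,h)>1$. By the Hahn--Banach theorem there is $\ell\in X^*$ with $\|\ell\|=1$, $\ell|_{\cW}=0$ and $\ell(K(z,h))>1$. Let $\nu$ be the measure given by Theorem~\ref{thm:singer}.

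By Lemma~\ref{lem:K}(ii), the functional $\lambda\mapsto\ell(K(0,\lambda h))$ on $L^\infty(J)$ is continuous under bounded almost everywhere convergence. By the Radon--Nikodym theorem it equals $\int_J\lambda k\,dt$ for some $k\in L^1(J)$. Replacing $h$ by $(\operatorname{sgn}k)h$ and $z$ by $\pm z$, we may assume that
\[
k\ge0,\qquad a:=\ell(K(z,0))\ge0,\qquad c:=\int_Jk\,dt,\qquad a+c>1.
\]
Define a probability measure by
\[
\nu_1=\frac{\nu}{a+c}+\Big(1-\frac1{a+c}\Big)\frac{dt}{t_2-\zeta}.
\]
Its distribution function is strictly increasing. Hence its quantile function $q(r)=\min\{t\in J:\nu_1([\zeta,t])\ge r\}$ is continuous and nondecreasing on $[0,1]$, and $q$ carries Lebesgue measure to $\nu_1$. Put $b(t)=q(c^{-1}\int_\zeta^tk\,ds)$ if $c>0$, and $b(t)=t$ if $c=0$. A change of variables gives, in both cases,
\begin{equation}\label{eq:push}
\int_J\|x(b(t))\|\,k(t)\,dt=c\,S(x),\qquad\text{where }S(x)=\int_J\|x(t)\|\,d\nu_1(t).
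\end{equation}
Now take
\[
F(t,y)=(1+\|y\|)h(t),\qquad g(x)=-S(x)z,\qquad x_0=z.
\]
These data have the stated properties. In particular $g$ is compact, since it is Lipschitz with values in a line.

Suppose that $x$ is a mild solution with $x(t_2)=0$. Then $x$ belongs to $K((1+S(x))z,\cF x)+\cW$. By \eqref{eq:push} and $\nu\le(a+c)\nu_1$,
\[
(a+c)(1+S(x))=\ell(x)\le\int_J\|x\|\,d\nu\le(a+c)S(x),
\]
which is impossible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:free}}]
\textbf{Part 1: (i) implies (ii).} Fix $x_0$ and put $c=\|x_0-g(0)\|+1$. By $(H_2')$ there are $\sigma\in(\zeta,t_2)$ and $\epsilon\in(0,1]$ such that
\[
\|g(x)-g(x^\sigma)\|\le\tfrac12\ \text{ on }W_{Mc+2},\qquad \|g(x)-g(0)\|\le\tfrac12\ \text{ on }W_{2\epsilon}.
\]
Let $0\le\chi\le1$ be Lipschitz with $\chi(\zeta)=1$ and $\chi=0$ on $[\sigma,t_2]$. We apply Lemma~\ref{lem:tube} with $\rho=Mc\chi+\epsilon$.

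If $x\in\cO$, then $x\in W_{Mc+2}$ and $x^\sigma\in W_{2\epsilon}$. So $z=x_0-g(x)$ has norm at most $c$. By Lemma~\ref{lem:cut}, $y_1=\chi\Psi_\alpha(\cdot,\zeta)z$ is a null trajectory for $(z,f)$, where $f=\dot\chi\Psi_\alpha(\cdot,\zeta)z$. It satisfies $\|y_1(t)\|\le Mc\chi(t)$. By $(H_5)$ and Lemma~\ref{lem:K}(iii), the pair $(0,\cF x-f)$ has a null trajectory $y_2$ with $\|y_2\|_\infty\le\epsilon$. Then $y_1+y_2$ is a null trajectory for $(z,\cF x)$ bounded by $\rho$, as required.

\textbf{Part 2: (ii) implies (iii), and (iii) implies (i).} The first implication is immediate. Assume (iii). The choice $F(t,y)=h(t)$, $g=0$ gives $(H_4)$. Suppose that $(H_5)$ fails, and take $h\in L^p$ with $d_0=\dist(\Lambda h,\Ran\Gamma)>0$. Choose $\zeta<\sigma<\sigma'<t_2$ with $M\int_\zeta^{\sigma'}\|h\|\,d(s,\alpha)\le d_0/2$. Let $\theta$ be $0$ on $[\zeta,\sigma]$, $1$ on $[\sigma',t_2]$ and affine in between. For any $u$ and $y=\Lambda h+\Gamma u$, Lemma~\ref{lem:cut} gives
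\[
\Lambda h+\Gamma(\theta u)=\theta y-\Lambda(\dot\theta y)+\Lambda((1-\theta)h).
\]
Hence $d_0\le(1+M)\|y^\sigma\|_\infty+d_0/2$. After multiplying $h$ by a constant, we may therefore assume that
\begin{equation}\label{eq:lower}
\|(\Lambda h+\Gamma u)^\sigma\|_\infty\ge M+1\qquad\text{for all }u\in L^2(J;U).
\end{equation}
Let $x_0$ be a unit vector, and take $b\equiv\zeta$, $F(t,y)=\langle y,x_0\rangle h(t)$ and $g(x)=-\|x^\sigma\|_\infty x_0$. These data are admitted in (iii). A mild solution would satisfy $x(\zeta)=\lambda x_0$ with $\lambda=1+\|x^\sigma\|_\infty$, and so
\[
x/\lambda=\Psi_\alpha(\cdot,\zeta)x_0+\Lambda h+\Gamma(u/\lambda).
\]
By \eqref{eq:lower}, $\|x^\sigma\|_\infty\ge\lambda$, a contradiction.

\textbf{Part 3: the parabolic case.} Proposition~\ref{prop:M} shows that (i) and (iv) are equivalent, and (ii) implies (v). Assume (v). As before, $(H_4)$ holds. Suppose that $\phi\in\ker B^*\cap D_*$ is a unit vector, and take $F(t,y)=\langle y,A(t)^*\phi\rangle\phi$. By \eqref{eq:weak}, $\langle x(t),\phi\rangle$ is constant along every mild solution. So $x_0=\phi$ cannot be steered to zero, contrary to (v). Hence (iv) holds.
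\end{proof}

Even without $(H_5)$, the rate $L$ need not be small if the control can act before the times on which $g$ depends.

\begin{corollary}\label{cor:L}
Assume $(H_1)$--$(H_4)$, and let $g(x)\equiv g(x^\sigma)$ for some $\sigma\in(\zeta,t_2)$. Suppose that every $(z,0)$ has a null trajectory that vanishes on $[\sigma,t_2]$ and has norm at most $\kappa\|z\|$. Let $\limsup_{r\to\infty}\varphi_r/r\le L<\infty$ and $\limsup_{r\to\infty}\psi_r/r\le\gamma<\infty$. If
\[
(1+\kappa L)\,\Theta(0,\gamma)<1,
\]
then \eqref{eq:P} is exactly null controllable. In particular, $L$ is arbitrary when $\gamma=0$.
\end{corollary}

\begin{proof}
Put $\beta=1+\kappa L$ and choose $\lambda$ with $\beta\Theta(0,\gamma)<\lambda<1$. Let $\rho=(\kappa L+\lambda)r$ on $[\zeta,\sigma)$, $\rho=\lambda r$ on $[\sigma,t_2]$, and $\epsilon=(1-\lambda)r$. Every $x\in\cO$ satisfies $x^\sigma\in W_r$ and $x\in W_{\beta r}$. Hence, uniformly on $\cO$ as $r\to\infty$,
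\[
\|x_0-g(x)\|\le Lr+o(r),\qquad \mu(0,\cF x)\le\beta\Theta(0,\gamma)r+o(r).
\]
Add the assumed null trajectory for $(x_0-g(x),0)$ to one for $(0,\cF x)$ of norm at most $\mu(0,\cF x)+1$. For large $r$ the sum is bounded by $\rho$, and Lemma~\ref{lem:tube} applies.
\end{proof}

This is consistent with Theorem~\ref{thm:sharp}(ii), where $g$ depends on $x$ over all of $J$.

\begin{remark}[Comparison with \cite{JG}]
For $q\in\{2,p\}$, let $\|H_\alpha\|_{(q)}$ be the norm of $H_\alpha$ as a map into $L^q(J;U)$, where $Z\times L^p$ has the sum norm. If it is finite, taking $w=0$ in \eqref{eq:Theta} gives
\[
\Theta(L,\gamma)\le ML+MN\gamma+M\|B\|\,\|m\|_{q'}\|H_\alpha\|_{(q)}(L+\gamma).
\]
The proof in \cite{JG} uses $\|H_\alpha\|$ as the norm $\|H_\alpha\|_{(p)}$; see Step~2 of Lemma~3.7 there. It also takes both growth rates along the same radii, and it uses $g(x)\equiv g(x^\sigma)$ for some $\sigma>\zeta$. With these conventions, \eqref{eq:old} implies $\Theta(L,\gamma)<1$, so Theorem~\ref{thm:sharp}(i) contains \cite[Theorem~3.6]{JG}, without its second inequality.

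The condition $g(x)\equiv g(x^\sigma)$ is mentioned in the introduction of \cite{JG} but is not in its list of hypotheses. Some condition like $(H_2)$ is indispensable. If $\dim Z=\infty$, there is a continuous self-map of the closed unit ball with no fixed point \cite{Kak}. Let $G$ be its composition with the radial retraction of $Z$ onto the ball. Then $g(x)=-G(x(\zeta))$ is continuous and bounded, but $x(\zeta)+g(x)=0$ has no solution.
\end{remark}

\begin{remark}
The gain can be large even when $(H_5)$ fails. Take $\alpha=1$, $p=\infty$ and the system $x_1'=x_2+h_1$, $x_2'=u+h_2$ in $\mathbb R^2$, with $z=0$. For $h=(1,0)$, the component $x_2$ of a null trajectory has mean $-1$. For any $\|h\|_\infty\le1$, we can choose $x_2\in C_c^\infty(\zeta,t_2)$ with $|x_2|\le1+\epsilon$, $\|x_2+h_1\|_1\le\epsilon$ and $\int_J(x_2+h_1)\,dt=0$. This gives a null trajectory with $|x_1|\le\epsilon$. So $\Theta(0,\gamma)=\gamma$ on every interval, whereas \eqref{eq:old} forces $\gamma<1/(t_2-\zeta)$.
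\end{remark}

\section{Application}\label{sec:app}
Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\omega\subset\Omega$ be open. With $Z=U=L^2(\Omega)$, consider
\begin{equation}\label{eq:heat}
\begin{cases}
T_\alpha w=\Delta w+a(t)w+1_\omega u+f\big(t,y,w(b(t),y),\|w(b(t))\|\big),& t\in J,\ y\in\Omega,\\
w=0,& y\in\partial\Omega,\\
w(\zeta)+\sum_{i\ge1}c_iw(t_i')+\int_J\beta_1(\|w(s)\|)\,w(s)\,ds=w_0.
\end{cases}
\end{equation}
We assume the following.
\begin{itemize}
\item[(i)] The real functions $a$, $\beta_1$ and $f$ are continuous, and $b:J\to J$ is measurable.
\item[(ii)] $|f(t,y,v,r)|\le\beta_2(r)(1+|v|)$ for some continuous function $\beta_2$ on $[0,\infty)$.
\item[(iii)] $t_i'\in(\zeta,t_2]$ and $\sum_i|c_i|<\infty$.
\end{itemize}
The linear bound in $v$ ensures that $F$ maps $L^2(\Omega)$ into itself. The growth of $\beta_1$ and $\beta_2$ is unrestricted, so $F(t,w)=e^{\|w\|}w+1$ is admissible, for example.

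\begin{theorem}\label{thm:heat}
There are open sets $\omega\subset\Omega$ of arbitrarily small measure such that \eqref{eq:heat} is exactly null controllable for all data satisfying \textup{(i)--(iii)}.
\end{theorem}

\begin{proof}
Take $p=\infty$ and $B=1_\omega$. Hypotheses $(H_1)$ and $(H_3)$ hold. So does $(H_2')$, since $g$ is continuous and, on $W_r$,
\[
\|g(x)-g(x^\sigma)\|\le2r\sum_{t_i'<\sigma}|c_i|+2r(\sigma-\zeta)\max_{[0,r]}|\beta_1|.
\]
The evolution operator $\Psi_\alpha(t,s)=\exp\big(\int_s^ta(r)\,d(r,\alpha)\big)\,e^{(t^\alpha-s^\alpha)\Delta/\alpha}$ satisfies $(E_1)$--$(E_3)$. By Theorem~\ref{thm:free}, it remains to check $(H_4)$ and $(H_5)$. Multiplying the state, the control and the source by $\exp(-\int_\zeta^ta\,d(r,\alpha))$ reduces both to the case $a=0$. Then $A=A^*=-\Delta$ satisfies (a)--(d), and $D_*\subset H_0^1(\Omega)$.

\textbf{Step 1: the control set.} For $0<\eta<1$ let
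\[
\omega=\Omega\cap\bigcup_{k\ge1}\bigcup_{j\in\mathbb Z}\{y:\ j<2^ky_1<j+\eta k^{-2}\}.
\]
If $\Omega\subset(-R,R)^n$ with $R\in\mathbb N$, then $|\omega|\le(2R)^n\eta\sum_kk^{-2}$, which is as small as we wish.

\textbf{Step 2: verification of $(H_5)$.} Let $I'\subset I$ be intervals and let $v$ be smooth. For $s\in I$ and $s'\in I'$ we have $|v(s)|^2\le2|v(s')|^2+2|I|\int_I|v'|^2$. Averaging in $s'$ and integrating in $s$ gives
\[
\int_I|v|^2\le2\frac{|I|}{|I'|}\int_{I'}|v|^2+2|I|^2\int_I|v'|^2.
\]
Apply this in the variable $y_1$, on the dyadic intervals of length $2^{-k}$, to $v\in C_c^\infty(\Omega)$ extended by zero. By density,
\begin{equation}\label{eq:poincare}
\|v\|\le\sqrt{2/\eta}\,k\,\|1_\omega v\|+\sqrt2\,2^{-k}\|\nabla v\|\qquad(v\in H_0^1(\Omega),\ k\ge1).
\end{equation}
Letting $k\to\infty$ shows that $\ker B^*\cap H_0^1(\Omega)=\{0\}$. Proposition~\ref{prop:M} gives $(H_5)$.

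\textbf{Step 3: verification of $(H_4)$.} Let $\phi(\tau)=e^{\tau\Delta}\phi_0$ and $\tau_*=(t_2^\alpha-\zeta^\alpha)/\alpha$. The spectral theorem gives $\|\nabla\phi(\tau)\|\le\tau^{-1/2}\|\phi(\tau/2)\|$. Use \eqref{eq:poincare} with the least $k\ge1$ for which $\sqrt2\,2^{-k}\tau^{-1/2}\le1/4$. Then
\[
\|\phi(\tau)\|\le C(1+|\log\tau|)\,\|1_\omega\phi(\tau)\|+\tfrac14\|\phi(\tau/2)\|.
\]
Integrate over $(0,\tau_*)$. The last term contributes at most half of the left side. Since $\|\phi\|$ is nonincreasing and $\log\tau$ is square integrable, we obtain
\[
\tau_*\|\phi(\tau_*)\|\le\int_0^{\tau_*}\|\phi\|\,d\tau\le C\Big(\int_0^{\tau_*}\|1_\omega\phi\|^2d\tau\Big)^{1/2}\le C'\|\cL^*\phi_0\|_2.
\]
The last inequality holds because $(\cL^*\phi_0)(s)=m(s)1_\omega\phi((t_2^\alpha-s^\alpha)/\alpha)$ and $m\ge t_2^{\alpha-1}$. Consequently
\[
|\langle\cN(z,h),\phi_0\rangle|\le\|z\|\,\|\phi(\tau_*)\|+\|h\|_\infty\int_0^{\tau_*}\|\phi\|\,d\tau\le C(\|z\|+\|h\|_\infty)\|\cL^*\phi_0\|_2.
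\]
So $\cL^*\phi_0\mapsto\langle\cN(z,h),\phi_0\rangle$ is a bounded functional on $\Ran\cL^*$. By the Riesz theorem it is represented by some $u\in L^2(J;U)$, and then $\cL u=\cN(z,h)$.
\end{proof}

\begin{remark}
The example in \cite{JG} has $\omega=\Omega=(0,\pi)$, finitely many distinct points $t_i'$, $\beta_1=0$ and $f$ of linear growth. There \eqref{eq:old} requires $\sum_i|c_i|<1$ and a small growth rate of $f$. Neither restriction is needed. The set $\omega$ in Theorem~\ref{thm:heat} is dense in $\Omega$, and density is necessary for Theorem~\ref{thm:free}(ii). If $\omega$ misses a ball in $\Omega$, a nonzero test function supported in that ball lies in $\ker B^*\cap D_*$, so $(H_5)$ fails.
\end{remark}

\end{document}
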